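\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\sh}{\widehat{s}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\loss}[1]{\ell(s,#1)}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\hyp}[1]{\textup{\textbf{(#1)}}}
\newcommand{\penVF}{\operatorname{pen}_{\mathrm{VF}}}
\newcommand{\penid}{\operatorname{pen}_{\mathrm{id}}}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\card}{Card}
\DeclareMathOperator{\Var}{Var}

\title{$V$-fold penalization beyond least squares:\\
optimality for convex contrasts}
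\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arlot proved that $V$-fold penalization selects among regressograms as well as
the oracle, up to a factor $1+o(1)$, even when $V$ stays fixed. He conjectured
that this holds much more generally. Later extensions concern least-squares
projection estimators.

We prove such an oracle inequality for convex contrasts with a regular
conditional risk, such as the logistic, Huber and quantile losses. The models
are general linear spaces, of finite or infinite dimension, with or without a
quadratic regularizer. No localized basis is needed and the maximal leverage
may be $o(n/\ln n)$. For a bounded kernel, this allows all regularization
parameters $\lambda\gg\ln(n)/n$, whatever the design distribution. The number
of folds may be fixed or grow like a power of $n$. For smooth contrasts, we
also obtain asymptotic optimality for every $V$ between $2$ and $n$.

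On the other hand, the conjecture fails for the $0$--$1$ loss: between two
histogram classifiers, $V$-fold penalization can choose one with excess loss of
order $1/\ln n$ while the other one has no excess loss.
\end{abstract}

\section{Introduction}

$V$-fold cross-validation evaluates estimators trained on a fraction $1-1/V$ of
the sample. For fixed $V$ this biases the criterion, and the selected model can
be suboptimal by a constant factor. Burman \cite{Bur} proposed a correction of
the bias, and Arlot \cite{Arl08} developed it into $V$-fold penalization. The
main theorem of \cite{Arl08} is the oracle inequality
\begin{equation}\label{eq.goal}
\loss{\sh_{\mh}}\le(1+\epsilon_n)\inf_{m\in\M}\loss{\sh_m},
\qquad \epsilon_n\to0,
\end{equation}
where $\ell$ is the excess loss and all estimators use the whole sample. It
holds with large probability for least-squares histograms in heteroscedastic
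regression, when $V\le\ln n$ and the bias lies between two powers of the
dimension. Sect.~5.3 of \cite{Arl08} conjectures that the conclusions extend
far beyond this case, and mentions bounded regression and binary
classification.

The closest later result is due to Navarro and Saumard \cite{NS}. They replace
histograms by models having a strongly localized basis, such as piecewise
polynomials and compactly supported wavelets, with bounded $V$. Exchangeable
resampling penalties for regressograms, including the case $V=n$, are treated
in \cite{Arl09}. Arlot and Lerasle \cite{AL} allow every $V$ in least-squares
density estimation. In all these works the contrast is quadratic and the
estimators are projections.

For other contrasts, the general oracle inequalities for cross-validation and
hold-out methods \cite{VDL,LM,MAL} compare with an oracle trained on a
subsample. They thus do not give \eqref{eq.goal} for fixed $V$; see also the
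survey \cite{AC}. One needs the exact first-order value of the ideal penalty,
which in fixed dimension is Takeuchi's trace \cite{Tak,Sto}. In growing
dimension, related results include the concentration of the empirical excess
risk \cite{BM}, risk bounds for self-concordant losses \cite{OB}, the expected
optimism of quantile regression \cite{GH}, and finite-sample Wilks expansions
\cite{Spo}. The latter typically ask that the square or the power $3/2$ of an
effective dimension be small compared with $n$, whereas collections of models
usually contain dimensions close to $n$.

\medskip

In Sect.~\ref{sec.gal} we recall the procedure and show that some regularity of
the risk is necessary: \eqref{eq.goal} fails for the $0$--$1$ loss
(Prop.~\ref{pro.neg}).

In Sect.~\ref{sec.convex} we state our main result, Thm.~\ref{thm.main}. It
gives \eqref{eq.goal}, up to an additive term of order
$V\ln(n)/(\epsilon_n n)$, for minimizers of a convex contrast plus a quadratic
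form. The contrast need not be differentiable, the models may be misspecified
and infinite-dimensional, and no decay of the bias is assumed. Logistic and
quantile regression over linear models or reproducing kernel Hilbert spaces are
examples. These estimators have no closed-form leave-one-out formula, so that a
small $V$ is a real saving. To our knowledge, this is the first optimality
result for $V$-fold penalties with a non-quadratic contrast. We then remove the
restriction on $V$ for smooth contrasts (Thm.~\ref{thm.allV}), and come back to
regressograms (Cor.~\ref{cor.histo}).

Sect.~\ref{sec.disc} discusses the method and its limits. The tools taken from
the literature are stated in App.~\ref{app.tools}, and the proofs are in
App.~\ref{app.proofs}.

\section{$V$-fold penalties for a general contrast}\label{sec.gal}

\subsection{General framework}

The observations $\xi_i=(X_i,Y_i)\in\mathcal X\times\R$, $1\le i\le n$, are
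independent with law $P$, and $P_n$ is their empirical measure. A loss function
$c$ defines the contrast $\gamma(t,(x,y))=c(y,t(x))$. The \emph{conditional
risk} is
\[ \rho_x(a)=\E[c(Y,a)\mid X=x]. \]
We denote by $s$ a measurable function such that $s(x)$ minimizes $\rho_x$, and
by $\loss{t}=P\gamma(t)-P\gamma(s)$ the excess loss. A finite family
$(\sh_m)_{m\in\M}$ of estimators is given. The ideal penalty is
$\penid(m)=(P-P_n)\gamma(\sh_m)$.

Let $2\le V\le n$ and let $(B_j)_{j\le V}$ be a deterministic partition of
$\{1,\dots,n\}$ whose sizes $n_j$ satisfy $|n_j-n/V|<1$. Write $P_n^{(j)}$ and
$P_n^{(-j)}$ for the empirical measures of the data inside and outside $B_j$,
and $\sh_m^{(-j)}$ for the estimator computed from the data outside $B_j$. We
study Algorithm~1 of \cite{Arl08}: given $C\ge V-1$, the selected index $\mh$
minimizes
\[
\crit(m)=P_n\gamma(\sh_m)+\penVF(m),\qquad
\penVF(m)=\frac CV\sum_{j=1}^V\bigl(P_n-P_n^{(-j)}\bigr)
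\gamma\bigl(\sh_m^{(-j)}\bigr).
\]
For equal blocks and $C=V-1$, this is Burman's criterion. Subtracting $c(y,0)$
from $c(y,a)$ changes neither $\mh$ nor the excess loss.

\subsection{A negative result in binary classification}

The constant $C=V-1$ is correct when the ideal penalty is inversely
proportional to the sample size. Arlot \cite{Arl08} already warned that the
right constant may differ in other frameworks. Dhanjal \emph{et al.}\
\cite{DBCU} observed a mismatch in experiments with trees, and Huang \cite{Hua}
rescales the optimism of subsample fits for a similar reason. The next result
shows how large the effect on model selection can be.

\begin{proposition}\label{pro.neg}
Fix $V\ge2$ and $C=V-1$. Let $D_n$ be integers with $D_n\to\infty$ and
$D_n/n\to0$. For every large $n$, there are a law on $[0,1]\times\{0,1\}$ and
two partitions, with $3$ and $D_n+1$ cells, such that the associated
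majority-vote classifiers satisfy, for the $0$--$1$ loss and with probability
tending to one,
\[
\inf_m\loss{\sh_m}=0\qquad\text{and}\qquad
\loss{\sh_{\mh}}=\frac1{8V}\sqrt{\frac{D_n}{\pi n}} .
\]
\end{proposition}

With $D_n=\lfloor n/\ln^2n\rfloor$, this rules out any oracle inequality with a
remainder $o(1/\ln n)$, whatever its leading constant. Majority votes also
minimize the convex Lipschitz loss $|y-a|$, which equals the $0$--$1$ loss on
classifiers. So convexity alone is not enough. Here $\rho_x$ is piecewise
linear, and from now on we ask it to be curved.

\section{Convex contrasts and regularized models}\label{sec.convex}

\subsection{Models and assumptions}

A \emph{model} is a vector space $S_m$ of measurable functions on $\mathcal X$,
together with a positive semidefinite symmetric bilinear form $J_m$, possibly
zero. We write $J_m(t)=J_m(t,t)$. We require that $P(tt')+J_m(t,t')$ makes
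$S_m$ a separable Hilbert space, with a bounded reproducing kernel $k^0_m$. Set
\[
\sh_m\in\arg\min_{t\in S_m}\Bigl\{P_n\gamma(t)+\tfrac12J_m(t)\Bigr\},\qquad
s_m\in\arg\min_{t\in S_m}\Bigl\{P\gamma(t)+\tfrac12J_m(t)\Bigr\},
\]
and define $\sh_m^{(-j)}$ from $P_n^{(-j)}$ with the same $J_m$. Any measurable
choice among empirical minimizers is allowed, and the estimator is $0$ if there
is none. With $X'$ an independent copy of $X$, the \emph{maximal leverage} and
the two \emph{effective dimensions} are
\[
\kappa_m=1\vee\sup_xk^0_m(x,x),\qquad D_m=\E\,k^0_m(X,X),\qquad
D'_m=\E\,k^0_m(X,X')^2 .
\]
When $J_m=0$, we have $D_m=D'_m=\dim S_m$.

Let $c'$ be the right derivative of $c$ in its second argument. All our
assumptions involve one constant $K\ge1$, which the procedure does not use.
\begin{enumerate}
\item[\hyp{Ac}] Convex contrast: $c(y,a)=qa^2/2+c_0(y,a)$, where $0\le q\le K$
and $c_0(Y,\cdot)$ is a.s.\ convex, $K$-Lipschitz and zero at $0$.
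\item[\hyp{Ar}] Regular conditional risk: every $s_m$ exists, and for almost
every $x$ there is an open interval $I_x\subset[-K,K]$ which contains $s(x)$
and all the segments $[s_m(x)-1/K,s_m(x)+1/K]$, and on which $\rho_x''$ exists,
is $K$-Lipschitz and lies in $[1/K,K]$.
\item[\hyp{An}] Non-degenerate noise: $\Var(c'(Y,s_m(X))\mid X)\ge1/K$ a.s.,
for all $m$.
\item[\hyp{Ad}] Comparable dimensions: $D_m\le K(D'_m+n\loss{s_m}+\ln n)$ for
all $m$.
\end{enumerate}

Here are the main examples, each for a suitable $K$.
\begin{enumerate}
\item \emph{Contrasts.} Assume that $s$ and the $s_m$ are uniformly bounded, as
in \cite{NS}. Then \hyp{Ac}, \hyp{Ar} and \hyp{An} hold for the logistic loss
without further condition. They hold for least squares,
$c(y,a)=a^2-2ya$, if $Y$ is bounded and $\Var(Y\mid X)$ is bounded from below.
They hold for the quantile and Huber losses if $Y$ has a bounded conditional
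density which is Lipschitz and bounded from below on $I_x$. No moment of $Y$ is
needed in these last two cases.
\item \emph{Unregularized models.} If $J_m=0$, then \hyp{Ad} is automatic, and
$k_m^0(x,x)$ is the sum of the squares of an orthonormal basis at $x$. Hence
$\kappa_m$ is of order $D_m$ for the models of \cite{Arl08} and \cite{NS}. The
same is true for trigonometric polynomials when the design density is bounded
from below.
\item \emph{Kernel methods.} Let $S_m=\mathcal H$ be a separable Hilbert space
with a reproducing kernel bounded by $1$, and
$J_m=\lambda_m\|\cdot\|^2_{\mathcal H}$. Then $\kappa_m\le1\vee\lambda_m^{-1}$
for every design distribution. If $s\in\mathcal H$, then
$\|s_m\|_\infty\le\|s\|_{\mathcal H}$. In terms of the eigenvalues $\mu_i$ of
the kernel, $D_m=\sum_i\mu_i/(\mu_i+\lambda_m)$ and
$D'_m=\sum_i\mu_i^2/(\mu_i+\lambda_m)^2$. So \hyp{Ad} holds if
$\mu_i\asymp i^{-\beta}$ with $\beta>1$. A similar condition was used by Arlot
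and Bach \cite{AB}.
\end{enumerate}

From now on $L$ denotes a positive constant depending only on $K$, whose value
may change at each occurrence, and
\[
z=\ln\bigl(n^3\card\M\bigr),\qquad r_m^2=\frac{D_m+z}n,\qquad
\theta_m=\Bigl(\frac{V\kappa_mz}n\Bigr)^{1/8}.
\]

\subsection{First-order value of the penalties}

Let $g_m(x,y)=c'(y,s_m(x))$ and $h_m(x)=\rho_x''(s_m(x))$. We endow $S_m$ with
the equivalent inner product
\[ \langle t,t'\rangle=P(h_mtt')+J_m(t,t'), \]
with norm $\|\cdot\|$, and define $k_x\in S_m$ by $t(x)=\langle k_x,t\rangle$.
The quantity
\[ d_m=\E\bigl\|g_m(X,Y)k_X-P(g_mk_X)\bigr\|^2 \]
is Takeuchi's trace for the regularized problem. Both penalties are close to
$d_m/n$.

\begin{proposition}\label{pro.pen}
Assume \hyp{Ac} and \hyp{Ar}. Let $C=V-1$ and $\theta_m\le1/L$. With
probability at least $1-LVe^{-z}$,
\[
\Bigl|\penVF(m)-\frac{d_m}n\Bigr|
+\Bigl|\penid(m)-(P-P_n)\gamma(s_m)-\frac{d_m}n\Bigr|
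\le L\Bigl(\theta_mr_m^2+r_m\sqrt{Vz/n}\Bigr).
\]
\end{proposition}

\subsection{Oracle inequalities and asymptotic optimality}

\begin{theorem}\label{thm.main}
Assume \hyp{Ac}, \hyp{Ar} and \hyp{An}. There is a constant $L_1$, depending
only on $K$, such that the following holds whenever $\epsilon\in(0,1]$ and
\begin{equation}\label{eq.lev}
\max_{m\in\M}\kappa_m\le\frac{\epsilon^8n}{L_1Vz}.
\end{equation}
\begin{enumerate}
\item[(i)] If $C=V-1$ and \hyp{Ad} holds, then with probability at least
$1-L_1n^{-2}$,
\begin{equation}\label{eq.oracle}
\loss{\sh_{\mh}}\le(1+\epsilon)\inf_{m\in\M}\loss{\sh_m}
+\frac{L_1Vz}{\epsilon n}.
\end{equation}
\item[(ii)] If $C=(1+\epsilon)(V-1)$, then even without \hyp{Ad}, with
probability at least $1-L_1n^{-2}$,
\[
\loss{\sh_{\mh}}\le\inf_{m\in\M}
\Bigl\{(1+\epsilon)\loss{\sh_m}+\frac{L_1\epsilon D_m}n\Bigr\}
+\frac{L_1Vz}{\epsilon n}.
\]
\end{enumerate}
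\end{theorem}

For a collection of polynomial size, $z$ is of order $\ln n$. Part (i) then
gives asymptotic optimality for each fixed $V$, as soon as
$\max_m\kappa_m=o(n/\ln n)$ and the oracle loss is large compared with
$\ln(n)/n$. When the leverages are at most $n^{1-a}$ and the oracle loss is at
least $n^{a-1}$, any $V=o(n^a/\ln n)$ is allowed.

\begin{remark}\label{rem.local}
In part (i), suppose also that $\kappa_m\le K(D_m+1)$ for all $m$, and let
$\ell^\star=\inf_m\loss{\sh_m}$. Then it suffices to assume \eqref{eq.lev} with
$\epsilon=1$. With the same probability, \eqref{eq.oracle} holds for all
$\epsilon\le1$ such that $\epsilon^8\ge LVz(\ell^\star+Vz/n)$. For fixed $V$
and polynomial collections, dimensions up to a constant times $n/\ln n$ are
thus allowed, and the leading constant tends to one polynomially fast if
$\ell^\star$ tends to zero polynomially fast.
\end{remark}

The dependence on $V$ can be removed under one more assumption.
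\begin{enumerate}
\item[\hyp{As}] Smooth contrast: $c'(Y,\cdot)$ is a.s.\ $K$-Lipschitz. For all
$m$ and $0<\delta\le1/K$, its Lipschitz constant $\Lambda_\delta$ on
$[s_m(X)-\delta,s_m(X)+\delta]$ satisfies
$\E[\Lambda_\delta\mid X]\le h_m(X)+K\delta$.
\end{enumerate}
This holds for the least-squares, logistic and Huber examples above.

\begin{theorem}\label{thm.allV}
Assume \hyp{Ac}, \hyp{Ar}, \hyp{An}, \hyp{Ad}, \hyp{As}, and let $C=V-1$. There
is a constant $L_2$, depending only on $K$, with the following property. Let
$\epsilon\in(0,1]$ and $\max_m\kappa_m\le\epsilon^{16}n/(L_2z)$. For every
$V\in\{2,\dots,n\}$, there is an event $\Omega$ of probability at least
$1-L_2n^{-2}$ such that
\[
\E\bigl[\loss{\sh_{\mh}}\1_\Omega\bigr]\le
(1+\epsilon)\,\E\Bigl[\inf_{m\in\M}\loss{\sh_m}\1_\Omega\Bigr]
+\frac{L_2z}{\epsilon^3n}.
\]
In particular, suppose that $K$ is fixed, $z\max_m\kappa_m=o(n)$, and
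$(n/z)\inf_m\loss{\sh_m}\to\infty$ in probability. Then
$\loss{\sh_{\mh}}/\inf_m\loss{\sh_m}\to1$ in probability, for every sequence
$V=V_n$.
\end{theorem}

\subsection{The histogram regression case}

Let the $\sh_m$ be least-squares regressograms on partitions with $D_m$ cells.
The assumptions of \cite[Thm.~2]{Arl08} on the data and the models amount to
the following, for some positive constants $A,\beta_1,\beta_2$:
\begin{itemize}
\item $|Y|\le A$ and $\Var(Y\mid X)\ge1/A$;
\item $\card\M\le An^A$, and $\sqrt n\le D_{m_0}\le A\sqrt n$ for some $m_0$;
\item each cell of model $m$ has probability at least $1/(AD_m)$;
\item $D_m^{-\beta_1}/A\le\loss{s_m}\le AD_m^{-\beta_2}$.
\end{itemize}

\begin{corollary}\label{cor.histo}
Under these assumptions, let $0<\delta<\min\{1/4,\beta_2/4,1/(2+2\beta_1)\}$,
$V\le n^\delta$ and $C=V-1$. Let $\mh$ minimize $\crit$ among the models with
$D_m\le n^{1-2\delta}$. With probability at least $1-L'n^{-2}$, where $L'$
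depends only on $A,\beta_1,\beta_2,\delta$,
\[
\loss{\sh_{\mh}}\le\bigl(1+n^{-\delta/9}\bigr)\inf_m\loss{\sh_m}.
\]
The infimum runs over all $m\in\M$ having no empty cell, as in \cite{Arl08}.
\end{corollary}

This is the conclusion of \cite[Thm.~2]{Arl08}, for the polynomial range of $V$
anticipated there. It uses one set of folds for all models, whereas
\cite{Arl08} stratifies the folds model by model.

\section{Discussion}\label{sec.disc}

\subsection{Why no localized basis is needed}

For least squares, a small value of $\kappa_m\ln(n)/n$ is the usual condition
for the empirical Gram matrix to be close to its expectation \cite{CDL}. For
other contrasts, a Taylor expansion also calls for a bound on
$\|\sh_m-s_m\|_\infty$. The bound deduced from the Hilbert norm is of order
$(\kappa_mD_m/n)^{1/2}$, which is useless beyond dimension $\sqrt n$.

We never prove consistency in sup norm. Instead we localize in balls defined by
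the Huber function, at a threshold of order $(\kappa_mz/n)^{1/2}$. These balls
are larger than Hilbert balls, but Lemmas~\ref{le.geom} and~\ref{le.proc} show
that empirical processes obey essentially the same bounds on them. The
ingredients are classical: the convexity argument for M-estimators \cite{HP},
and the splitting of a function into an $L^2$ part and an $L^1$ part, as in
real interpolation \cite{Hol}.

\subsection{Large values of $V$}

An oracle inequality needs a lower bound on the penalty of every model, but an
upper bound for one good model only. For a smooth contrast, the lower bound
follows from an \emph{upper} bound on the curvature (Lemma~\ref{le.lower}). The
upper bound holds in expectation, because validation errors are conditionally
centered. This is why Thm.~\ref{thm.allV} is stated in expectation.

\subsection{Limits of the results}

We do not cover non-smooth contrasts when $V$ is close to $n$, nor
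non-quadratic regularizers. Models which violate the leverage condition have to
be removed beforehand. We do not claim that the exponents of $\epsilon$ are
optimal.

\appendix

\section{Probabilistic tools}\label{app.tools}

Besides the inequalities of Bernstein, Hoeffding, Efron--Stein and
Paley--Zygmund, we use the following three results.

\begin{lemma}[Klein and Rio {\cite[Thms.~1.1, 1.2, Cor.~1.1]{KR}}]\label{le.KR}
Let $Z=\sup_f\sum_if_i(\xi_i)$, where the $\xi_i$ are independent and
$f=(f_i)$ ranges over a countable set. Assume $\E f_i(\xi_i)=0$,
$|f_i|\le\beta$ and $\sum_i\E f_i(\xi_i)^2\le\sigma^2$, and set
$v=\sigma^2+2\beta\E Z$. Then $\Var Z\le v$, and
$\mathbb P(|Z-\E Z|\ge x)\le2\exp(-x^2/(2v+3\beta x))$ for $x>0$.
\end{lemma}

In particular, let $\zeta_i$ be independent centered vectors in a separable
Hilbert space, with $\|\zeta_i\|\le\beta$,
$\sum_i\E\langle\zeta_i,t\rangle^2\le\sigma^2\|t\|^2$ and
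$M^2=\sum_i\E\|\zeta_i\|^2$. For $Z=\|\sum_i\zeta_i\|$ we have
$0\le M-\E Z\le(\Var Z)^{1/2}$. So for $y\ge1$, with probability at least
$1-2e^{-y}$,
\begin{equation}\label{eq.hilbert}
|Z-M|\le L\bigl(\sigma\sqrt y+\sqrt{\beta My}+\beta y\bigr).
\end{equation}
One can always take $\sigma=M$, which gives $Z\le L(M\sqrt y+\beta y)$.

\begin{lemma}[Contraction {\cite[Thm.~4.12]{LT}}]\label{le.contr}
Let $\varphi_i$ be $1$-Lipschitz functions vanishing at $0$, let
$\varepsilon_i$ be independent symmetric signs, and let
$\mathcal T\subset\R^N$ be bounded. Then
$\E\sup_{y\in\mathcal T}|\sum_i\varepsilon_i\varphi_i(y_i)|
\le2\,\E\sup_{y\in\mathcal T}|\sum_i\varepsilon_iy_i|$.
\end{lemma}

\begin{lemma}[Hsu, Kakade and Zhang {\cite[Thm.~4]{HKZ}}]\label{le.HKZ}
Let $A_1,\dots,A_N$ be i.i.d.\ centered symmetric matrices with
$\lambda_{\max}(A_1)\le\beta$, $\lambda_{\max}(\E A_1^2)\le\sigma^2$ and
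$\operatorname{tr}\E A_1^2\le\sigma^2k$. For $y\ge2.6$,
\[
\mathbb P\Bigl(\lambda_{\max}\Bigl(\frac1N\sum_iA_i\Bigr)>
\sqrt{\frac{2\sigma^2y}N}+\frac{\beta y}{3N}\Bigr)\le ke^{-y/2}.
\]
\end{lemma}

\section{Proofs}\label{app.proofs}

\subsection{Notations and the key estimate}

When one model is considered, we drop the index $m$, except in $s_m$. The
constants in $O(\cdot)$ depend only on $K$, and $\|\cdot\|_p$ is the norm of
$L^p(P)$. Set
\[
\eta=\sqrt{\kappa z/n},\qquad b^2=\loss{s_m},\qquad
\omega=\eta^{1/4}r^2+r\sqrt{z/n}.
\]
Outside Sect.~\ref{sec.proof.neg}, $\eta$ is smaller than a constant depending
only on $K$, which we may choose as small as needed. We often use
\[
D\le\kappa\le n\le e^z,\quad z/n\le r^2\le2\eta^2,\quad |g|\le L,\quad
\|t\|_2^2\le K\|t\|^2,\quad \|t\|_\infty^2\le K\kappa\|t\|^2 .
\]
By \hyp{Ar}, $\E[g\mid X]=\rho_X'(s_m(X))$, and
\begin{equation}\label{eq.bias}
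\|s_m-s\|_2+\|\E[g\mid X]\|_2\le Lb .
\end{equation}

Let $\zeta_i=g(\xi_i)k_{X_i}-P(gk_X)\in S$, so that $d=\E\|\zeta_1\|^2$. Define
\[ d'=\E\,P(h\zeta_1^2),\qquad \Rk=b^2+\frac{d'}{2n}. \]
The two Hilbert norms on $S$ agree up to a factor $\sqrt K$. Hence so do the
norms of the evaluation functionals, and so do the singular values of the
inclusion $S\to L^2(P)$. The fourth powers of these singular values sum to $D'$
for one norm, and to $\E\,k_X(X')^2$ for the other one. Thus $d'\le d\le LD$.
Under \hyp{An}, conditioning on $X_1$ also gives
\begin{equation}\label{eq.dD}
d\ge K^{-1}\E\|k_X\|^2\ge K^{-2}D,\qquad
d'\ge K^{-2}\E\,k_X(X')^2\ge K^{-4}D'.
\end{equation}

Concerning the folds, we have $n/(2V)\le n_j\le2n/V$ and $n-n_j\ge n/3$. Let
\begin{equation}\label{eq.Delta}
\Delta_j=P_n-P_n^{(-j)}=\frac{n_j}n\bigl(P_n^{(j)}-P_n^{(-j)}\bigr).
\end{equation}
The measure $\sum_j\Delta_j$ gives to a point of $B_l$ a mass equal to a
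constant plus $1/(n-n_l)$. These masses sum to zero and differ by at most
$9/n^2$. Therefore, for any $f$,
\begin{equation}\label{eq.unequal}
\Bigl|\sum_j\Delta_jf\Bigr|\le\frac9nP_n|f| .
\end{equation}

The Huber function is $\psi_\tau(a)=a^2/2$ for $|a|\le\tau$, and
$\psi_\tau(a)=\tau|a|-\tau^2/2$ otherwise. The following estimate is proved in
Sect.~\ref{sec.fit}.

\begin{proposition}\label{pro.fit}
Assume \hyp{Ac}, \hyp{Ar} and $\eta\le1/L$. Let $Q$ be the empirical measure of
a fixed subsample of size $N\ge n/3$. There is an event, depending only on this
subsample and of probability at least $1-Le^{-z}$, on which $Q\gamma+J/2$ has a
minimizer, and every minimizer $s_m+t$ satisfies
\begin{gather}
\bigl|(P-Q)(\gamma(s_m+t)-\gamma(s_m))-d/N\bigr|\le L\omega,\label{eq.a}\\
\bigl|\loss{s_m+t}-b^2-d'/(2N)\bigr|
\le L\omega+Lb\bigl(\eta^{1/8}r+\sqrt{z/n}\bigr),\label{eq.b}\\
QR_t+Q\psi_\tau(t)+q\|t\|^2\le Lr^2,\qquad
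\|t\|\le L(r+\sqrt\kappa\,r^2).\label{eq.c}
\end{gather}
Here $R_t=\gamma(s_m+t)-\gamma(s_m)-gt\ge0$, and $\tau\in[\eta,L\eta]$ is
deterministic.
\end{proposition}

\subsection{Proof of Prop.~\ref{pro.neg}}\label{sec.proof.neg}

Write $D=D_n$, $\mu=\frac12\sqrt{D/(\pi n)}$ and $a=\mu/(4V)$. Let $X$ be
uniform on $[0,1]$. The label $Y$ is a fair coin on $[0,\frac12]$, equals $1$
on $(\frac12,\frac12+a]$, and equals $0$ on $(\frac12+a,1]$. The Bayes risk is
$1/4$. Model $0$ has these three intervals as cells. Model $1$ has $D$ equal
cells in $[0,\frac12]$, and the cell $(\frac12,1]$.

With probability tending to one, the $V+1$ fits of model $0$ all have risk
$1/4$, and those of model $1$ all have risk $1/4+a$. Validation errors are
within $O_P(n^{-1/2})$ of these values. So are the training errors of model
$0$, which contains only eight classifiers. By \eqref{eq.Delta},
$\crit(0)=1/4+O_P(n^{-1/2})$.

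Consider model $1$ trained on $N\ge n/3$ points. In a small cell $I$ containing
$N_I$ points, it makes $(N_I-|Z_I|)/2$ errors, where
$Z_I=\sum_i(2Y_i-1)\1_{X_i\in I}$. This is a sum of bounded centered i.i.d.\
terms, with variance $N/(2D)\to\infty$. By the central limit theorem and
uniform integrability, $\E|Z_I|\sim\sqrt{N/(\pi D)}$. By the Efron--Stein
inequality, the training error on $[0,\frac12]$ has variance $O(1/n)$. The last
cell contributes $a+O_P(n^{-1/2})$. Since $n^{-1/2}=o(\mu)$, the training error
is $1/4+a-\mu\sqrt{n/N}+o_P(\mu)$. Using \eqref{eq.Delta} again,
\[
\crit(1)=\tfrac14+a-\mu\bigl(1-\sqrt{1-1/V}\bigr)+o_P(\mu)
\le\tfrac14-a+o_P(\mu).
\]
Hence $\mh=1$ with probability tending to one. \qed

\subsection{Proof of Thm.~\ref{thm.main} and Remark~\ref{rem.local}}

We work on the event where, for all $m$, the conclusions of
Prop.~\ref{pro.pen} and of Prop.~\ref{pro.fit} with $Q=P_n$ hold, together with
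\[ |(P_n-P)(\gamma(s_m)-\gamma(s))|\le L\bigl(b_m\sqrt{z/n}+z/n\bigr). \]
The last bound follows from Bernstein's inequality and \eqref{eq.bias}. This
event has probability at least $1-LV\card(\M)e^{-z}\ge1-Ln^{-2}$. Put
$\ell_m=\loss{\sh_m}$ and
\[
E_m=\crit(m)-P_n\gamma(s)-\ell_m
=\penVF(m)-(P-P_n)\bigl(\gamma(\sh_m)-\gamma(s)\bigr).
\]
For every $m$, the definition of $\mh$ and \eqref{eq.a} give
\begin{gather}
\ell_{\mh}+E_{\mh}\le\ell_m+E_m,\label{eq.basic}\\
E_m=\penVF(m)-d_m/n+O\bigl(\omega_m+b_m\sqrt{z/n}\bigr).\label{eq.Em}
\end{gather}
Moreover, \eqref{eq.b} implies that for every $\epsilon_0\in[\eta_m^{1/8},1]$,
\begin{equation}\label{eq.risk}
|\ell_m-\Rk_m|\le L\epsilon_0(r_m^2+b_m^2)+\frac{Lz}{\epsilon_0n}.
\end{equation}

\paragraph{Part (i).}
By \eqref{eq.dD} and \hyp{Ad}, $r_m^2+b_m^2\le L(\Rk_m+z/n)$. Taking for
$\epsilon_0$ a small constant in \eqref{eq.risk}, we get
\begin{equation}\label{eq.compare}
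\Rk_m/2-Lz/n\le\ell_m\le2\Rk_m+Lz/n,\qquad
r_m^2+b_m^2\le L(\ell_m+z/n).
\end{equation}
With \eqref{eq.Em} and Prop.~\ref{pro.pen}, this shows that for all
$\epsilon_0\in(0,1]$,
\begin{equation}\label{eq.Efinal}
|E_m|\le L(\theta_m+\epsilon_0)\ell_m+\frac{LVz}{\epsilon_0n}.
\end{equation}
By \eqref{eq.lev}, $\theta_m\le\epsilon L_1^{-1/8}$. Take for $\epsilon_0$ a
small multiple of $\epsilon$, and $L_1$ large. The factor of $\ell_m$ is then
at most $\epsilon/4$. Since $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$,
\eqref{eq.basic} yields \eqref{eq.oracle}.

\paragraph{Remark~\ref{rem.local}.}
The argument above uses \eqref{eq.Efinal} only for $\mh$ and for a minimizer of
$\ell_m$. By \eqref{eq.oracle} with $\epsilon=1$, both have loss at most
$2\ell^\star+LVz/n$. By \eqref{eq.compare}, both satisfy
$\theta_m^8\le KVzr_m^2\le LVz(\ell^\star+Vz/n)$. The same argument therefore
applies to the announced values of $\epsilon$.

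\paragraph{Part (ii).}
Since $b_m^2\le\Rk_m$, \eqref{eq.risk} with a small constant $\epsilon_0$ gives
$b_m^2\le L(\ell_m+r_m^2)$, without \hyp{Ad}. The penalty is now $1+\epsilon$
times the one of Prop.~\ref{pro.pen}. So for all $\epsilon_0\in(0,1]$,
\[
|E_m-\epsilon d_m/n|\le
L(\theta_m+\epsilon_0)(\ell_m+D_m/n)+\frac{LVz}{\epsilon_0n}.
\]
By \eqref{eq.dD}, we can choose $\epsilon_0$ and $L_1$ as before so that the
right-hand side is at most $\epsilon\ell_m/4+\epsilon d_m/n+LVz/(\epsilon n)$.
We conclude with \eqref{eq.basic} and $d_m\le LD_m$. \qed

\subsection{Proof of Thm.~\ref{thm.allV}}

Let $\epsilon_0$ be a small multiple of $\epsilon$, and take $L_2$ so large
that $\eta_m^{1/8}\le\epsilon_0$ for all $m$. If $V\le\epsilon_0^{-2}$, then
$V\eta_m^2\le\epsilon_0^{14}$. So \eqref{eq.lev} holds, and
Thm.~\ref{thm.main} gives the inequality.

Suppose that $V>\epsilon_0^{-2}$. The bounds
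\eqref{eq.basic}--\eqref{eq.compare} did not use Prop.~\ref{pro.pen}, and need
no condition on $V$. Let $\Omega$ be the event on which they hold, together
with \eqref{eq.H} and Lemma~\ref{le.lower} below, for all $m$. Then
$\mathbb P(\Omega^c)\le Ln^{-2}$, and on $\Omega$,
\[
-L\epsilon_0\ell_m-\frac{Lz}{\epsilon_0n}\le E_m\le
H_m+L\epsilon_0\ell_m+\frac{Lz}{\epsilon_0n},
\]
where $H_m$, defined in \eqref{eq.H}, is centered and bounded by $Ln$. Let
$m^\star$ be a deterministic minimizer of $\Rk_m$. By \eqref{eq.risk} and
\eqref{eq.compare},
$\ell_{m^\star}\le(1+L\epsilon_0)\ell^\star+Lz/(\epsilon_0n)$. Thus
\eqref{eq.basic} gives, on $\Omega$,
\[
(1-L\epsilon_0)\ell_{\mh}\le
(1+L\epsilon_0)\ell^\star+\frac{Lz}{\epsilon_0n}+H_{m^\star}.
\]
As $\E[H_{m^\star}\1_\Omega]=-\E[H_{m^\star}\1_{\Omega^c}]\le L/n$, the
inequality follows by integration.

For the last assertion, note that \eqref{eq.compare} holds on $\Omega$ in both
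cases. Hence $n\Rk_{m^\star}/z\to\infty$, and
$\ell^\star/\Rk_{m^\star}\in[1/3,3]$ on $\Omega$ for large $n$. Letting
$\epsilon\to0$ slowly, we get
$\E[(\ell_{\mh}-\ell^\star)\1_\Omega]=o(\Rk_{m^\star})$. Since
$\ell_{\mh}\ge\ell^\star$, Markov's inequality concludes the proof. \qed

\subsection{Proof of Cor.~\ref{cor.histo}}

Here constants may depend on $A,\beta_1,\beta_2,\delta$, and we may assume $n$
large. We have $\|s_m\|_\infty\le A$, $\kappa_m\le AD_m$ and $z\le L\ln n$. So
Thm.~\ref{thm.main}(i) applies to the retained models with
$\epsilon=n^{-\delta/9}/2$. By \eqref{eq.compare}, each of them satisfies
\[ \ell_m\ge(D_m^{-\beta_1}+D_m/n)/L-z/n\ge n^{2\delta-1}/L . \]
The remainder in \eqref{eq.oracle} is therefore at most $\epsilon$ times their
smallest loss. Also $m_0$ is retained, and
$\ell_{m_0}\le L(n^{-\beta_2/2}+n^{-1/2})=o(n^{-2\delta})$.

It remains to see that a discarded model $m$ with no empty cell has a larger
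loss than $m_0$. Condition on the cells in which the $X_i$ fall. At least
$D_m/2$ cells $I$ contain $N_I\le2n/D_m$ points. The values of $\sh_m-s_m$ on
these cells are independent. Each is a mean of $N_I$ centered i.i.d.\
variables, bounded by $2A$ and of variance at least $1/A$. By the
Paley--Zygmund inequality, its square exceeds $1/(2AN_I)$ with probability at
least $1/L$. By Hoeffding's inequality, this happens in at least $D_m/L$ cells,
with probability at least $1-e^{-D_m/L}$. Then
$\ell_m\ge D_m/(Ln)\ge n^{-2\delta}/L$. A union bound over $m$ ends the proof.
\qed

\subsection{The $V$-fold penalty}

In this section $C=V-1$.

\begin{proof}[Proof of Prop.~\ref{pro.pen}]
The bound on $\penid$ is \eqref{eq.a}. Let $\Omega_j$ be the event of
Prop.~\ref{pro.fit} for $Q=P_n^{(-j)}$. Let $t_j=\sh^{(-j)}-s_m$ and
$f_j=\gamma(\sh^{(-j)})-\gamma(s_m)$. Then $|f_j|\le L|t_j|+qt_j^2$, so that by
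\eqref{eq.c}, on $\Omega_j$,
\begin{equation}\label{eq.fj}
\|f_j\|_2\le L(r+\sqrt\kappa\,r^2),\qquad
\|f_j\|_\infty\le L\sqrt\kappa\,(r+\sqrt\kappa\,r^2)\le Ln .
\end{equation}
By \eqref{eq.Delta},
\[
\penVF=\frac{V-1}V\sum_j\Bigl\{\Delta_j\gamma(s_m)
+\frac{n_j}n(P-P_n^{(-j)})f_j+\frac{n_j}n(P_n^{(j)}-P)f_j\Bigr\}.
\]
The first terms sum to $O(1/n)$ by \eqref{eq.unequal}. For the second ones, we
use \eqref{eq.a} and $\frac{V-1}V\frac d{n-n_j}=\frac dn+O(\frac1n)$. Hence,
whatever $V$, on $\bigcap_j\Omega_j$,
\begin{equation}\label{eq.H}
\penVF=\frac dn+H+O(\omega),\qquad
H=\frac{V-1}V\sum_j\frac{n_j}n\1_{\Omega_j}(P_n^{(j)}-P)f_j .
\end{equation}
Both $\Omega_j$ and $f_j$ depend only on the data outside $B_j$. So $\E H=0$,
and $|H|\le Ln$ by \eqref{eq.fj}.

Now use $V\eta^2\le1$. We apply Bernstein's inequality to each $f_j$,
conditionally on the data outside $B_j$. With probability at least
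$1-2Ve^{-z}$,
\[
|H|\le L(r+\sqrt\kappa\,r^2)\sqrt{Vz/n}
=L\bigl(r\sqrt{Vz/n}+\theta^4r^2\bigr).
\]
Since $\eta^{1/4}\le\theta\le1$, the result follows.
\end{proof}

\begin{lemma}\label{le.lower}
Assume \hyp{Ac}, \hyp{Ar}, \hyp{As} and $\eta\le1/L$. For every $V$, with
probability at least $1-LVe^{-z}$,
\[ \penVF\ge d/n-L\bigl(\omega+r^2/\sqrt V\bigr). \]
\end{lemma}

\begin{proof}
We work on the events of Prop.~\ref{pro.fit} for the $V+1$ fits, and on those
of Lemmas~\ref{le.lin} and~\ref{le.gram} as they are invoked. Put
\begin{gather*}
t=\sh-s_m,\qquad w_j=\sh^{(-j)}-\sh,\qquad u_j=\Delta_j(gk_X),\\
f=c'(Y,\sh(X))-g,\qquad e_j=c'(Y,\sh^{(-j)}(X))-c'(Y,\sh(X)).
\end{gather*}
The mass $\alpha_{ij}$ of $\Delta_j$ at $\xi_i$ equals $1/n$ if $i\in B_j$, and
satisfies $|\alpha_{ij}|\le6/(Vn)$ otherwise. Since
$u_j=\sum_i\alpha_{ij}\zeta_i$, Lemma~\ref{le.lin} gives
\begin{equation}\label{eq.uj}
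d/n-L\omega\le\sum_j\|u_j\|^2\le Lr^2,\qquad
\max_i\sum_ju_j(X_i)^2\le L\eta^2 .
\end{equation}

\emph{Reduction.}
By \eqref{eq.c}, $P_n|t|\le\tau+P_n\psi_\tau(t)/\tau\le L$ and $P_nR_t\le L$,
so $P_n|\gamma(\sh)|\le L$. By \eqref{eq.unequal},
\[
\penVF=\frac{V-1}V\sum_j\pi_j+O(1/n),\qquad
\pi_j=\Delta_j\bigl(\gamma(\sh^{(-j)})-\gamma(\sh)\bigr).
\]
Let $F=P_n\gamma+J/2$ and $F_j=P_n^{(-j)}\gamma+J/2$. Then
\[ \pi_j=[F(\sh^{(-j)})-F(\sh)]+[F_j(\sh)-F_j(\sh^{(-j)})]. \]
By the first-order conditions, each bracket equals $J(w_j)/2$ plus the integral
of a nonnegative first-order Taylor remainder of $c$. The two remainders add up
to $e_jw_j$. As $P_n\ge(1-2/V)P_n^{(-j)}$, we obtain
\[
\pi_j\ge(1-2/V)\Gamma_j,\qquad \Gamma_j=P_n^{(-j)}(e_jw_j)+J(w_j)\ge0 .
\]
So it suffices to prove the announced lower bound for $\sum_j\Gamma_j$.

\emph{A variational bound.}
Subtracting the two first-order conditions in the direction $u_j$ gives
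\[
P_n^{(-j)}(e_ju_j)+J(w_j,u_j)=\Delta_j((g+f)u_j)=\|u_j\|^2+\Delta_j(fu_j).
\]
Let $\delta=\sqrt\eta$ and
$\widetilde\Lambda=\Lambda_\delta+K\1_{|t|>\delta/2}$. At each sample point,
\[ e_j(2u_j-w_j)\le\widetilde\Lambda u_j^2 . \]
Indeed $e_jw_j\ge0$, so the left-hand side can be positive only if
$0<|w_j|\le2|u_j|$. Then $|w_j|\le\delta/2$ by \eqref{eq.uj}. Hence
$e_j/w_j\le\widetilde\Lambda$, while $w_j(2u_j-w_j)\le u_j^2$. Since also
$J(w_j)\ge2J(w_j,u_j)-J(u_j)$,
\begin{equation}\label{eq.Gamma}
\Gamma_j\ge2\|u_j\|^2+2\Delta_j(fu_j)
-P_n^{(-j)}(\widetilde\Lambda u_j^2)-J(u_j).
\end{equation}

\emph{Error terms.}
We have $P_n^{(-j)}\le(1+6/V)P_n$. By Lemma~\ref{le.gram} and \hyp{As},
\[ P_n(\Lambda_\delta u_j^2)+J(u_j)\le(1+L\sqrt\eta)\|u_j\|^2 . \]
By \eqref{eq.uj} and \eqref{eq.c}, and because $\delta/2\ge\tau$,
\[
\sum_jP_n\bigl(\1_{|t|>\delta/2}u_j^2\bigr)\le
L\eta^2\frac{P_n\psi_\tau(t)}{\tau\delta}\le L\sqrt\eta\,r^2 .
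\]
Next, $f^2\le2KR_t$, because $c(Y,\cdot)$ is convex with a $K$-Lipschitz
derivative. Let $|\Delta_j|$ be the measure with masses $|\alpha_{ij}|$. Then
$\sum_j|\Delta_j|\le7P_n$. Lemma~\ref{le.gram}, applied to each block and to
the whole sample, gives $|\Delta_j|(u_j^2)\le L(1/V+\eta^2)\|u_j\|^2$. By the
Cauchy--Schwarz inequality,
\[
\sum_j|\Delta_j(fu_j)|\le
(7P_nf^2)^{1/2}\Bigl(\sum_j|\Delta_j|(u_j^2)\Bigr)^{1/2}
\le L(V^{-1/2}+\eta)r^2 .
\]
Summing \eqref{eq.Gamma} over $j$ now yields
$\sum_j\Gamma_j\ge\sum_j\|u_j\|^2-L(V^{-1/2}+\sqrt\eta)r^2$. We conclude with
\eqref{eq.uj}.
\end{proof}

\subsection{Proof of Prop.~\ref{pro.fit}}\label{sec.fit}

Let $\nu=Q-P$ and $u=-\nu(gk_X)$, so that $\nu(gt)=-\langle u,t\rangle$. The
first-order condition for $s_m$ reads $P(gt)+J(s_m,t)=0$ for all $t\in S$.
Hence, up to a constant, the objective at $s_m+t$ is the continuous convex
function
\[ F(t)=-\langle u,t\rangle+QR_t+J(t)/2,\qquad F(0)=0 . \]
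We apply the lemmas of Sect.~\ref{sec.conc} a bounded number of times, always
with deterministic parameters, and work on the intersection of their events.

\paragraph{Step 1: the linear term.}
By Lemma~\ref{le.lin}, for some $L_0\ge1$ depending only on $K$,
\begin{equation}\label{eq.u}
\begin{gathered}
\|u\|^2=d/N+O(\omega),\qquad P(hu^2)=d'/N+O(\omega),\\
\|u\|\le L_0r,\qquad \|u\|_z+\max_i|u(X_i)|\le L_0\eta,
\end{gathered}
\end{equation}
where the maximum is over the subsample. Set $\tau=2e^5L_0\eta$, which we may
assume to be at most $1/(2K)$, and $\psi=\psi_\tau$. Since $c_0$ is convex,
$h_0=h-q\ge0$. Define
\[ \En(t)=P(h_0\psi(t))+\tfrac12\bigl(qPt^2+J(t)\bigr). \]
This function is continuous and satisfies
\[
P(h\psi(t))+\tfrac12J(t)\le\En(t)\le\tfrac12\|t\|^2,\qquad
q\|t\|^2\le2K\En(t),\qquad \En(t+t')\le2\En(t)+2\En(t').
\]
In particular $\{\En\le\delta\}$ is contained in the ball $\Ball_\tau(\delta)$
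of Lemma~\ref{le.geom}. Let $\delta_0=(L_0^2+2)r^2$.

The set $\mathcal A=\{x:|u(x)|>\tau/2\}$ contains no point of the subsample. By
Markov's inequality, $P(\mathcal A)\le e^{-5z}\le n^{-5}$. If
$\En(t)\le\delta_0$, Lemma~\ref{le.geom} gives $\|t\|_\infty\le Ln$, and this
applies to $u$ too. So for such $t$,
\begin{equation}\label{eq.A}
P\bigl((1+t^2+u^2)\1_{\mathcal A}\bigr)\le Ln^{-3}\le L\eta r^2 .
\end{equation}

\paragraph{Step 2: expansion of the objective.}
Let $[y]$ be the projection of $y$ onto $[-\tau,\tau]$. Omitting the argument
$\xi$, define
\begin{align*}
G(a)&=\int_0^a\bigl\{c_0'(Y,s_m(X)+[y])-c_0'(Y,s_m(X))\bigr\}\,dy,\\
T(a)&=\int_0^a\bigl\{c_0'(Y,s_m(X)+y)-c_0'(Y,s_m(X)+[y])\bigr\}\,dy .
\end{align*}
Then $R_t=qt^2/2+G(t)+T(t)$. The function $T$ is nonnegative and
$2K$-Lipschitz. It vanishes on $[-\tau,\tau]$ and is nondecreasing in $|a|$ on
each half-line.

The function $G$ is $W$-Lipschitz, with
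$W=c_0'(Y,s_m(X)+\tau)-c_0'(Y,s_m(X)-\tau)\in[0,2K]$. By \hyp{Ar},
$\E[W\mid X]\le2K\tau$, so $\E[W^2\mid X]\le4K^2\tau$. Also
$\psi(a)=\int_0^a[y]\,dy$, and the Lipschitz property of $\rho''_x$ gives
$|\E[G(a)\mid X]-h_0\psi(a)|\le K\tau\psi(a)$. With Lemmas~\ref{le.gram}
and~\ref{le.proc}, we get uniformly on $\{\En\le\delta_0\}$
\begin{equation}\label{eq.small}
q|\nu(t^2)|+|\nu G(t)|+|PG(t)-P(h_0\psi(t))|\le L\sqrt\eta\,r^2 .
\end{equation}
On this set, therefore,
\[ F(t)=\En(t)-\langle u,t\rangle+QT(t)+O(\sqrt\eta\,r^2). \]
Since $QT(u)=0$, we have $F(u)\le-\|u\|^2/2+L\sqrt\eta\,r^2$.

\paragraph{Step 3: localization.}
Suppose that $\En(t)\le\delta_0$ and $F(t)\le F(u)$, and let $v=t-u$. By
Step~2,
\begin{equation}\label{eq.gap}
\En(t)-\langle u,t\rangle+\tfrac12\|u\|^2+QT(t)\le L\sqrt\eta\,r^2 .
\end{equation}
Outside $\mathcal A$, the quantity $\psi(t)-ut+u^2/2$ is the first-order Taylor
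remainder of $\psi$ at $u$, and $\psi''=1$ within distance $\tau/2$ of $u$. By
convexity, this remainder is at least $\psi_{\tau/2}(v)\ge\psi(v)/2$. With
\eqref{eq.A},
\begin{equation}\label{eq.gap2}
\begin{split}
\En(t)-\langle u,t\rangle+\tfrac12\|u\|^2
&=P\bigl(h_0(\psi(t)-ut+u^2/2)\bigr)+\tfrac12\bigl(qPv^2+J(v)\bigr)\\
&\ge\tfrac12\En(v)-L\eta r^2 .
\end{split}
\end{equation}
Thus, for a deterministic $\delta_1=L\sqrt\eta\,r^2<r^2$,
\begin{equation}\label{eq.v}
\En(v)+QT(t)\le\delta_1 .
\end{equation}

The restriction $\En(t)\le\delta_0$ can be dropped. Indeed, it is implied by
$\En(t-u)\le r^2$. If some $t$ had $F(t)\le F(u)$ and $\En(t-u)>r^2$, the
segment $[u,t]$ would contain a point $t'$ with $\En(t'-u)=r^2$ and
$F(t')\le F(u)$, contradicting \eqref{eq.v}. So the closed convex set
$\{F\le F(u)\}$ lies in $\{\En\le\delta_0\}$, which is bounded by
Lemma~\ref{le.geom}. Hence $F$ attains its minimum.

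From now on $t$ is any minimizer and $v=t-u$. They satisfy
\eqref{eq.A}--\eqref{eq.v}. By Lemma~\ref{le.geom} and \eqref{eq.u},
\begin{equation}\label{eq.uv}
|\langle u,v\rangle|\le L\bigl(r\sqrt{\delta_1}+\delta_1\bigr)
\le L\eta^{1/4}r^2 .
\end{equation}

\paragraph{Step 4: large values outside the sample.}
We know that $QT(t)$ is small, and need the same for $PT(t)$. Let
$\tilde v=\operatorname{sign}(v)(|v|-\tau/2)_+$. Outside $\mathcal A$ there are
two cases. Either $\tilde v=0$ and $|t|\le\tau$. Or $\tilde v$ and $t$ have the
same sign, and $|\tilde v|\le|t|\le|\tilde v|+\tau$. In both cases
$T(\tilde v)\le T(t)$, so $QT(\tilde v)\le\delta_1$.

Now $T(\tilde v)$ is a $2K$-Lipschitz function of $v(X)$ which does not involve
$u$. Lemma~\ref{le.proc} on $\Ball_\tau(\delta_1)$ gives
\begin{equation}\label{eq.Tv}
PT(\tilde v)\le\delta_1+L\bigl(r\sqrt{\delta_1}+\delta_1\bigr)
\le L\eta^{1/4}r^2 .
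\end{equation}
The function $\overline T(a)=\E[T(a)\mid X]$ satisfies
$|\overline T{}'(a)|\le L(|a|-\tau)_+$ almost everywhere. This follows from
\hyp{Ar} when $|a|\le1/K$, and from the Lipschitz bound otherwise. Hence,
outside $\mathcal A$,
\[
\overline T(t)-\overline T(\tilde v)\le L\tau(|t|-\tau)_+
\le L\tau(|v|-\tau/2)_+\le L\psi(v).
\]
With \eqref{eq.A}, \eqref{eq.v} and \eqref{eq.Tv}, and then \eqref{eq.small},
we obtain
\begin{equation}\label{eq.R}
PT(t)\le L\eta^{1/4}r^2,\qquad |\nu R_t|\le L\eta^{1/4}r^2 .
\end{equation}

\paragraph{Step 5: proof of \eqref{eq.a} and \eqref{eq.c}.}
We have
\[ (P-Q)(\gamma(s_m+t)-\gamma(s_m))=\|u\|^2+\langle u,v\rangle-\nu R_t . \]
So \eqref{eq.a} follows from \eqref{eq.u}, \eqref{eq.uv} and \eqref{eq.R}.

Since $F(t)\le0$, we have $QR_t+J(t)/2\le\langle u,t\rangle\le Lr^2$. By
\eqref{eq.R}, the same holds with $P$ in place of $Q$. By \hyp{Ar} and
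convexity, $\E[R_t\mid X]\ge\psi_{1/K}(t)/K$. Thus $t\in\Ball_{1/K}(Lr^2)$, and
Lemma~\ref{le.geom} gives the bound on $\|t\|$. Next,
$q\|t\|^2\le2K\delta_0$. Finally $P\psi(t)\le K\delta_0$, and
$|\nu\psi(t)|\le Lr^2$ by Lemma~\ref{le.proc}. This proves \eqref{eq.c}.

\paragraph{Step 6: proof of \eqref{eq.b}.}
Write $\loss{s_m+t}=b^2+PR_t+P(gu)+P(gv)$.

By \eqref{eq.gap}, \eqref{eq.gap2} and \eqref{eq.uv},
$\En(t)=\|u\|^2/2+O(\eta^{1/4}r^2)$. As $J(v)\le2\delta_1$, we also have
$J(t)=J(u)+O(\eta^{1/4}r^2)$. So by \eqref{eq.small}, \eqref{eq.R} and
\eqref{eq.u},
\[
PR_t=\En(t)-\tfrac12J(t)+O(\eta^{1/4}r^2)
=\tfrac12P(hu^2)+O(\eta^{1/4}r^2)=\frac{d'}{2N}+O(\omega).
\]

The deterministic function $w=P(gk_X)$ satisfies $\|w\|\le Lb$ by
\eqref{eq.bias}, and $P(gu)=\langle w,u\rangle=-\nu(gw)$. By Bernstein's
inequality, with probability at least $1-2e^{-z}$,
\[ |P(gu)|\le Lb\bigl(\sqrt{z/n}+\sqrt\kappa\,z/n\bigr)\le Lb\sqrt{z/n}. \]

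For the last term, we claim that
\[ v^2\wedge|v|\le L\bigl(\psi(v)+qv^2+\overline T(\tilde v)\bigr). \]
If $|v|\le3\tau$, then $v^2\le6\psi(v)$. If $v>3\tau$, then
$\tilde v-\tau\ge v/2$, and by \hyp{Ar},
\[
\overline T(\tilde v)+\frac q2(\tilde v-\tau)^2
=\int_\tau^{\tilde v}\bigl\{\rho_X'(s_m+y)-\rho_X'(s_m+\tau)\bigr\}\,dy
\ge\frac1K\psi_{1/(2K)}(v/2).
\]
The case $v<-3\tau$ is symmetric, and the claim follows. By \eqref{eq.v} and
\eqref{eq.Tv}, it gives $P(v^2\wedge|v|)\le L\eta^{1/4}r^2$. We use the
Cauchy--Schwarz inequality and \eqref{eq.bias} on $\{|v|\le1\}$, and $|g|\le L$
elsewhere. This yields $|P(gv)|\le Lb\eta^{1/8}r+L\eta^{1/4}r^2$, and
\eqref{eq.b} is proved. \qed

\subsection{Concentration results and a technical lemma}\label{sec.conc}

This section uses only \hyp{Ac}, \hyp{Ar}, $\eta\le1$ and App.~\ref{app.tools}.
By separability and continuity, all suprema can be taken over countable sets.

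\begin{lemma}\label{le.lin}
Let $\alpha_i=(\alpha_{ij})_j$, $1\le i\le n$, be deterministic vectors with
Euclidean norms $|\alpha_i|\le5/n$. Let $u_j=\sum_i\alpha_{ij}\zeta_i$ and
$U=(\sum_ju_j^2)^{1/2}$. With probability at least $1-Le^{-z}$,
\begin{gather*}
\Bigl|\sum_j\|u_j\|^2-d\sum_i|\alpha_i|^2\Bigr|
+\Bigl|P(hU^2)-d'\sum_i|\alpha_i|^2\Bigr|\le L\omega,\\
\|U\|_z+\max_{i:\alpha_i\ne0}U(X_i)\le L\eta .
\end{gather*}
\end{lemma}

\begin{proof}
We apply \eqref{eq.hilbert} to the vectors $(\alpha_{ij}\zeta_i)_j$, in a
product of copies of $S$. Since $\E\langle\zeta_1,t\rangle^2\le L\|t\|^2$, we
can take $\sigma^2=L/n$ and $\beta=L\sqrt\kappa/n$, while
$M^2=d\sum_i|\alpha_i|^2\le Lr^2$. For $y=z$, the norm of the sum is within
$L(\sqrt{z/n}+\eta r)$ of $M$. Its square is thus within $L\omega$ of $M^2$.
The same argument, after the contraction $t\mapsto\sqrt h\,t$ from $S$ to
$L^2(P)$, handles $P(hU^2)$.

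For fixed $x$, we have $|\zeta_i(x)|\le L\kappa$ and
$\E\zeta_i(x)^2\le L\|k_x\|_2^2\le L\kappa$. By \eqref{eq.hilbert}, for
$y\ge1$,
\[
\mathbb P\Bigl(U(x)>L\bigl(\sqrt{\kappa y/n}+\kappa y/n\bigr)\Bigr)\le2e^{-y}.
\]
Integrating this tail gives $\E U(x)^z\le(L\eta)^z$. Fubini's theorem and
Markov's inequality then bound $\|U\|_z$. For $U(X_i)$, the $i$-th summand has
norm at most $L\kappa/n\le L\eta$. The other summands obey the above tail bound
conditionally on $X_i$. We take $y=2z$ and a union bound over $i$.
\end{proof}

\begin{lemma}\label{le.gram}
Let $Q$ be the empirical measure of a fixed subsample of any size $N\ge1$, and
let $0\le W(\xi)\le K$. With probability at least $1-2e^{-z}$, for all
$t\in S$,
\[ |(Q-P)(Wt^2)|\le L\bigl(\sqrt{\kappa z/N}+\kappa z/N\bigr)\|t\|^2 . \]
\end{lemma}

\begin{proof}
Suppose first that $\dim S<\infty$. Let $A_i$ be the centered version of
$W(\xi_i)\,k_{X_i}\otimes k_{X_i}$. Then $\|A_i\|\le L\kappa$ and
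$\E A_i^2\preceq L\kappa\,\E[k_X\otimes k_X]$. The operator
$\E[k_X\otimes k_X]$ has norm at most $K$ and trace at most $K\kappa$. We apply
Lemma~\ref{le.HKZ} to $\pm A_i$, with $\sigma^2=L\kappa$, $k=\kappa\le e^z$ and
$y=4z$. In general, the same bounds hold on every finite-dimensional subspace.
We conclude along an increasing sequence of subspaces with dense union.
\end{proof}

For $\tau,\delta>0$, define the Huber ball
$\Ball_\tau(\delta)=\{t\in S:P(h\psi_\tau(t))+J(t)/2\le\delta\}$.

\begin{lemma}\label{le.geom}
For all $t\in\Ball_\tau(\delta)$ and $w\in S$,
\[
\|t\|\le\sqrt{2\delta}+L\sqrt\kappa\,\frac\delta\tau,\qquad
|\langle w,t\rangle|\le\sqrt{2\delta}\,\|w\|+L\frac\delta\tau\|w\|_z .
\]
\end{lemma}

\begin{proof}
If $\|t\|_\infty\le\tau$, then $\|t\|^2\le2\delta$ and both claims are clear.
Otherwise $t^2\le2\psi_\tau(t)\|t\|_\infty/\tau$ pointwise, so that
\[ \|t\|^2\le2\delta\|t\|_\infty/\tau\le2\delta\sqrt{K\kappa}\,\|t\|/\tau . \]
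This proves the first claim, and $\|t\|_\infty\le2K\kappa\delta/\tau$.

Let $f=ht\1_{|t|>\tau}$. By the Cauchy--Schwarz inequality,
\[
|\langle w,t\rangle-P(fw)|=\bigl|P(hwt\1_{|t|\le\tau})+J(w,t)\bigr|
\le\sqrt{2\delta}\,\|w\| .
\]
Moreover $\|f\|_1\le2\delta/\tau$ and $\|f\|_\infty\le L\kappa\delta/\tau$. By
H\"older's inequality,
\[
|P(fw)|\le\|f\|_1^{1-1/z}\|f\|_\infty^{1/z}\|w\|_z
\le L\kappa^{1/z}\frac\delta\tau\|w\|_z ,
\]
and $\kappa^{1/z}\le e$.
\end{proof}

\begin{lemma}\label{le.proc}
Let $Q$ be the empirical measure of a fixed subsample of size $N\ge n/3$, and
let $\tau,\sigma\ge\eta$ and $\delta>0$. Let $\Phi(\xi,\cdot)$ be
$W(\xi)$-Lipschitz and vanish at $0$, where $0\le W\le2K$ and
$\E[W^2\mid X]\le\sigma^2$. With probability at least $1-2e^{-z}$,
\[
Z:=\sup_{t\in\Ball_\tau(\delta)}\bigl|(Q-P)\Phi(\xi,t(X))\bigr|
\le L\sigma\bigl(r\sqrt\delta+\delta\bigr).
\]
\end{lemma}

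\begin{proof}
We symmetrize, then apply Lemma~\ref{le.contr} conditionally on the data, with
$y_i=W(\xi_i)t(X_i)$ and $\varphi_i(y)=\Phi(\xi_i,y/W(\xi_i))$. Terms with
$W(\xi_i)=0$ vanish. This gives
\[
\E Z\le4\,\E\sup_{t\in\Ball_\tau(\delta)}|\langle w,t\rangle|,\qquad
w=\frac1N\sum_i\varepsilon_iW(\xi_i)k_{X_i}.
\]
We have $\E\|w\|^2\le\sigma^2KD/N\le L\sigma^2r^2$. For fixed $x$, $w(x)$ is a
sum of independent centered terms bounded by $L\kappa/n$, and its variance is
at most $L\sigma^2\kappa/n$. Integrating Bernstein's inequality, we get
\[ (\E|w(x)|^z)^{1/z}\le L(\sigma\eta+\eta^2)\le L\sigma\eta . \]
So $\E\|w\|_z\le L\sigma\eta$. Since $\tau\ge\eta$, Lemma~\ref{le.geom} yields
$\E Z\le L\sigma(r\sqrt\delta+\delta)$.

By Lemma~\ref{le.geom} again, $M=\sup_{\Ball_\tau(\delta)}\|t\|$ satisfies
$M\sqrt{z/n}\le L(r\sqrt\delta+\delta)$. The functions $\Phi(\xi,t(X))$ have
$L^2$ norm at most $L\sigma M$ and sup norm at most $L\sqrt\kappa M$. By
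Lemma~\ref{le.KR}, with probability at least $1-2e^{-z}$,
\[ Z\le2\,\E Z+L(\sigma+\eta)M\sqrt{z/n}, \]
which proves the lemma.
\end{proof}

\end{document}
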